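# Localization Without Convexity: The Limits of Offset Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An offset Rademacher bound penalizes each predictor for its distance from the best member of the class. Vijaykumar (2021) showed that penalties built from a metric carry over from convex classes to arbitrary ones, and left open whether the local-norm penalty of a self-concordant loss does too. We prove that it does not, for any estimator. More generally, we characterize the attainable penalties for every loss of the form $\Phi(a)-\langle a,y\rangle$. The limit is the Bregman divergence on convex classes and the Jensen gap on arbitrary classes. For the star algorithm with scalar predictions it is a two-step Jensen gap, which can be smaller still. Consequently, non-convexity is free exactly when the Bregman divergence is symmetric up to a constant. For self-concordant losses we find the largest valid penalty and the minimax rates of aggregation, which can be polynomially slower than their convex counterparts.

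## 1 Introduction

Curvature of the loss speeds up learning in a convex class, because predictors far from the risk minimizer $f^*$ must have large risk. In a non-convex class, distant predictors can tie, and an improper estimator has to profit from combining them. We ask how much of the convex theory can be recovered in this way.

Vijaykumar (2021) gave a general sufficient condition. A loss is *$(\mu,d)$-convex* if its Bregman divergence dominates $\mu\circ d$, where $d$ is a pseudo-metric and $\mu$ is increasing and convex. The star estimator of Audibert (2008) then obeys an offset Rademacher bound in every class, with penalty $\mu(d/3)$.

For self-concordant losses, that paper also gives a bound for convex classes with penalty $\omega(\|f-f^*\|_{f^*})$. Here $\omega(t)=t-\ln(1+t)$, and the norm is defined by the Hessian at $f^*$. Its Section 4 leaves the extension to improper learning unresolved.

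We settle this question and determine how far bounds of this type can be improved.

1. For losses $\Phi(a)-\langle a,y\rangle$ with unrestricted responses, we characterize the offsets attainable on convex classes and on all classes. For scalar predictions we also characterize those attained by the star algorithm (Theorem 7). A rule that averages two members of the class reaches the limit for all classes, whereas the star algorithm need not.

2. We prove a converse to the $(\mu,d)$ condition. Every convex-class offset extends to all classes if and only if the Bregman divergence is comparable to a power of a pseudo-metric (Corollary 9).

3. We show that the self-concordant bound fails for every estimator, already in a class with two elements. The largest valid replacement for $\omega(t)$ is $\ln(1+t^2)$ (Proposition 10 and Theorem 12).

4. We find the minimax rate of aggregation for self-concordant losses that are exp-concave only at $f^*$ (Theorem 13 and Corollary 14).

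For example, in the setting of item 4, take a fixed number of predictors whose loss increments have a bounded fourth moment. The minimax excess risk is of exact order
$$n^{-2/3}(\ln n)^{-1/3}.$$
If $f^*$ is also optimal in the convex hull, empirical risk minimization (ERM) achieves $n^{-3/4}$.

### 1.1 Relation to Prior Work

Liang, Rakhlin and Sridharan (2015) analyzed the star estimator through offset complexities for the square loss, and Vijaykumar (2021) extended their argument. Rakhlin and Sridharan (2015) bound online regret above and below by offset complexities, which match when the loss has comparable moduli of convexity and smoothness. To our knowledge, the attainable offsets have not been characterized before. Høgsgaard, Rebeschini and Wegel (2026) found a different limitation of the star estimator, concerning universal rates.

Self-concordance yields local bounds for convex M-estimation (Marteau-Ferey et al., 2019; Ostrovskii and Bach, 2021). The standard high-probability aggregation results instead assume curvature over the whole range of predictions (Lecué and Rigollet, 2014; van der Hoeven, Zhivotovskiy and Cesa-Bianchi, 2023). Our lower bounds explain this difference. A related phenomenon for the hinge loss under margin conditions appears in Lecué (2007). We use the methods of Le Cam and Assouad, as does Audibert (2009), who obtained the exponent in Corollary 14 for heavy-tailed least squares.

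Our estimator minimizes the $Q$-aggregation criterion (Rigollet, 2012; Dai, Rigollet and Zhang, 2012) over equally weighted pairs. Midpoints were used earlier by Mendelson (2019) and by Kanade, Rebeschini and Vaškevičius (2024). The Jensen gap is the divergence of Burbea and Rao (1982). The analytic equivalence in Corollary 9 is familiar from the engulfing property in Monge–Ampère theory (Aimar, Forzani and Toledano, 1998; Forzani and Maldonado, 2004). Our contribution there is the equivalence with a statistical property.

## 2 Margin inequalities

Let $\Phi$ be convex and differentiable on an open convex set $\mathcal A\subseteq\mathbb R^k$. We compare three measures of its curvature.

**Definition 1.** The *Bregman divergence*, *Jensen gap* and *two-step gap* are
$$
\begin{aligned}
D(a,b)&=\Phi(a)-\Phi(b)-\langle\nabla\Phi(b),a-b\rangle,\\
J(a,b)&=\tfrac12\Phi(a)+\tfrac12\Phi(b)-\Phi\big(\tfrac{a+b}2\big),\\
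J_2(a,b)&=\inf_{e\in\mathcal A}\{J(a,e)+J(e,b)\}.
\end{aligned}
$$

Put $\gamma_{b,a}(\lambda)=(1-\lambda)\Phi(b)+\lambda\Phi(a)-\Phi(b+\lambda(a-b))$. This function is concave and nonnegative on $[0,1]$, and equals $J(a,b)$ at $1/2$. Hence
$$0\le\gamma_{b,a}(\lambda)=\lambda D(a,b)-D(b+\lambda(a-b),b)\le 2J(a,b).\tag{1}$$
Expanding the definitions gives
$$D(a,e)+D(b,e)=2J(a,b)+2D\big(\tfrac{a+b}2,e\big).\tag{2}$$
In particular, $J_2\le J\le D/2$.

When $k=1$, differentiation shows that $J(a,b)$ is nondecreasing as $a$ moves away from $b$. The infimum defining $J_2$ is then attained between $a$ and $b$.

The star algorithm minimizes $\Phi$ over a compact set $S$ to obtain $\hat x$. It returns a minimizer $\tilde x$ over all segments joining $\hat x$ to $S$. Its margin passes through the intermediate point $\hat x$.

**Lemma 2.** *For every $x\in S$, the star algorithm satisfies*
$$\Phi(x)-\Phi(\tilde x)\ge\tfrac23\{J(x,\hat x)+J(\hat x,\tilde x)\}.$$

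*Proof.* Call the left side $G$. Both $(x+\hat x)/2$ and $(\hat x+\tilde x)/2$ are feasible in the second step, and $\Phi(\hat x)\le\Phi(x)$. Thus $J(x,\hat x)\le G$ and $J(\hat x,\tilde x)\le G/2$. ∎

### 2.1 The pair algorithm

Choosing two points jointly avoids the intermediate step. Unless stated otherwise, we take $\theta=1/3$.

> **Procedure** Pair$(S,\Phi)$
> 1. Find $(a,b)\in S^2$ minimizing $T(a,b)=\frac12\Phi(a)+\frac12\Phi(b)-\theta J(a,b)$.
> 2. Return $\tilde x=(a+b)/2$.

**Lemma 3.** *For every $x\in S$, the pair algorithm satisfies*
$$\Phi(x)-\Phi(\tilde x)\ge\theta\{J(x,a)+J(x,b)\}+(1-2\theta)J(a,b).$$

*Proof.* Rearrange $2T(a,b)\le T(a,x)+T(x,b)$. ∎

**Example 4 (Square loss).** For $\Phi(x)=\|x\|_2^2$ and $\theta=2/3$, the parallelogram identity turns Lemma 3 into
$$\Phi(x)-\Phi(\tilde x)\ge\tfrac13\|x-\tilde x\|_2^2.$$
Liang et al. (2015) and Vijaykumar (2021) obtained $1/18$ and $1/9$ for the star algorithm. No mixture of two points can improve on $1/3$. Indeed, let $S=\{e_1,e_2,e_3\}$ be orthonormal and let $\tilde x\in[e_1,e_2]$. At $x=e_3$, the ratio of margin to squared distance is $(1-\|\tilde x\|^2)/(1+\|\tilde x\|^2)\le1/3$.

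## 3 From margins to lower bounds

### 3.1 Statistical setting and notation

The data are $n$ independent copies of $(X,Y)$, with empirical mean $\mathbb E_n$. For an $\mathcal A$-valued predictor $h$, write
$$\psi(h)=\psi(h(X),Y),\qquad R(h)=\mathbb E\psi(h),\qquad R_n(h)=\mathbb E_n\psi(h).$$
Let $f^*$ minimize $R$ over a class $\mathcal F$. Put $\Delta_h=\psi(h)-\psi(f^*)$ and $\mathcal E(h)=R(h)-R(f^*)$. Let $\mathcal F'$ be the union of all segments with endpoints in $\mathcal F$.

An estimator may know $\mathcal F$, may be randomized, and may return any $\mathcal A$-valued predictor. The star and pair estimators apply the algorithms above to $R_n$ on $\mathcal F$. To avoid questions of existence and measurability, we work with finite covariate spaces, finitely supported distributions and compact classes.

In Sections 3 and 4 the loss is
$$\psi(a,y)=\Phi(a)-\langle a,y\rangle,\qquad y\in\mathbb R^k.$$
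The response changes the slope of the loss but leaves $D$, $J$ and $J_2$ unchanged. The Jensen gap of $R_n$ is $\mathbb E_nJ$.

### 3.2 Attainable offsets

**Definition 5.** An *offset* is a function $\Lambda:\mathcal A^2\to[0,\infty)$ such that $\Lambda(b,b)=0$ and $\Lambda(\cdot,b)$ has convex sublevel sets. Put
$$\Lambda_s(a,b)=\Lambda(b+s(a-b),b),$$
which is nondecreasing in $s\in[0,1]$. We write $\Lambda\preceq\Lambda'$ if $\Lambda_s\le K\Lambda'$ for some $s\in(0,1]$ and $K<\infty$.

Examples are $D$ and $w(\|a-b\|_b)$, where $w$ is nondecreasing, $w(0)=0$, and $\|\cdot\|_b$ is any family of seminorms. When $k=1$, $J$ is also an offset.

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent random signs. The *offset complexity* is
$$\mathfrak R=\sup_{h\in\mathcal F'}\big\{C\,\mathbb E_n[\varepsilon(\psi(f^*)-\psi(h))]-c\,\Pi(h)\big\}.$$
We allow the penalty $\Pi(h)$ to take the *multiplier*, *empirical* or *population* form:
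$$\mathbb E_n[(1+\varepsilon)\Lambda_s(h,f^*)],\qquad \mathbb E_n\Lambda_s(h,f^*),\qquad \mathbb E\Lambda_s(h,f^*).$$
Vijaykumar's general bound uses the first form, and his self-concordant bound uses the second. Our lower bounds hold for all three.

**Definition 6.** An estimator *attains* $\Lambda$ on a family of classes if there are constants $C,c>0$, $s\in(0,1]$ and a form of the penalty such that
$$\mathbb E\Psi(\mathcal E(\tilde f))\le\mathbb E\Psi(\mathfrak R).\tag{3}$$
This must hold for every $n$, every class in the family, every distribution, and every nondecreasing convex $\Psi$. An offset is *attainable* if some estimator attains it.

**Theorem 7.** *Let $\Lambda$ be an offset.*

*(a) It is attainable on convex classes if and only if $\Lambda\preceq D$. In that case ERM attains it.*

*(b) It is attainable on all classes if and only if $\Lambda\preceq J$. In that case the pair estimator attains it.*

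*(c) The star estimator attains it on all classes if $\Lambda\preceq J_2$. For $k=1$ the converse holds.*

The proof is in Appendix A. For necessity in (b), we take two predictors that exchange the values $a$ and $b$ across two covariates. Their risks differ by $\tau$, and the noise hides which is better. Hedging gains at most $J(a,b)$, so every estimator loses a constant fraction of $\tau$ once $\tau>4J(a,b)$. An offset much larger than $J(a,b)$ would confine the supremum to a small neighborhood of $f^*$, making $\mathfrak R$ much smaller than $\tau$.

**Example 8.** The star estimator does not always reach the limit in (b). Let $\Phi(a)=\sqrt{1+a^2}$, so that $0\le\Phi(a)-|a|\le1$. Passing through $e=0$ gives $J_2(L^2,-L)\le2$. However, whenever $sL\ge2$,
$$J\big(-L+s(L^2+L),\,-L\big)\ge J(L,-L)\ge L-1.$$
Thus $J\not\preceq J_2$.

### 3.3 When non-convexity is free

Comparing parts (a) and (b) gives a converse to the metric assumption, proved in Appendix B.

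**Corollary 9.** *In every dimension, the following are equivalent.*

*(i) Every offset attainable on convex classes is attainable on all classes.*

*(ii) There is $K<\infty$ with $D(a,b)\le KD(b,a)$ for all $a,b$.*

*(iii) There are a pseudo-metric $d$, an exponent $p\ge1$ and $K<\infty$ with $d^p\le D\le Kd^p$.*

*When they hold, the star estimator attains $D$ on all classes.*

Condition (iii) is $(\mu,d)$-convexity with a modulus that captures all of the curvature up to a constant. So whenever some estimator matches convex ERM in this sense, the star estimator does, for the reason Vijaykumar identified.

## 4 Self-concordant localization

A convex $C^3$ function is *self-concordant* if its restriction $\phi$ to every line satisfies $|\phi'''|\le2(\phi'')^{3/2}$. Its local norm is $\|v\|_b=(v^\top\nabla^2\Phi(b)v)^{1/2}$.

Self-concordance implies $D(a,b)\ge\omega(\|a-b\|_b)$, so this offset is attainable on convex classes. All our counterexamples use one loss,
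$$\psi(a,y)=-\ln(1-a^2)-ay,\qquad a\in(-1,1),\ y\in\mathbb R.\tag{4}$$
It is self-concordant. Up to a function of $y$, it is the negative log-likelihood of the tilted Laplace density $\frac12(1-a^2)e^{ay-|y|}$.

**Proposition 10.** *Let $\mathfrak R$ have the empirical penalty, with $\Lambda=\omega(\|a-b\|_b)$, $C=4$ and $c=s=1$, as in Vijaykumar (2021). For all large $n$, the loss (4) admits a class of two constants and two distributions such that:*

- *under both distributions, $\mathbb E\mathfrak R\le145/n$;*
- *every estimator has $\mathbb P(\mathcal E(\tilde f)\ge\sqrt n/4)\ge1/4$ under one of them.*

*Proof.* Let $1-\alpha^2=1/n$ with $\alpha>0$, and take $\mathcal F=\{-\alpha,\alpha\}$. Let $Y\in\{-n,n\}$ have mean $\pm\sqrt n/2$. The two excess risks of a prediction $h$ are
$$\Phi(h)-\ln n+\tfrac12\sqrt n\,(\alpha\mp h).$$
Their sum is at least $\alpha\sqrt n-2\ln n\ge\sqrt n/2$. By Lemma 17, the two laws of the sample are within $1/2$ in total variation. This proves the second claim.

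For $h\in[-\alpha,\alpha]$, put $t=\|h-f^*\|_{f^*}$. Since $\Phi''(a)=2(1+a^2)/(1-a^2)^2$, we have $n|h-f^*|\le t\le4n$. Also $|\Phi'|\le2n$ on this interval. Therefore
$$\mathfrak R\le\sup_{0\le t\le4n}\{Ut-\omega(t)\},\qquad U=8|\mathbb E_n\varepsilon|+4|\mathbb E_n\varepsilon Y/n|.$$
The supremum never exceeds $48n$. When $U\le1/2$, it is at most $-U-\ln(1-U)\le U^2$. Finally, $\mathbb EU^2\le144/n$, and Hoeffding's inequality gives $\mathbb P(U>1/2)\le4e^{-n/1152}$. ∎

The large curvature at $f^*$ is concentrated in a tiny neighborhood, and hedging draws only a logarithmic benefit from it. That much benefit is always available.

**Lemma 11.** *Let $\Phi$ be self-concordant and let $t=\|a-b\|_b$. Then*
$$J(a,b)\ge\tfrac1{32}\ln(1+t^2),\qquad \omega(t)\le D(a,b)\le\big(\tfrac12+4J(a,b)\big)t.$$

*Proof.* Put $\phi(u)=\Phi(b+u(a-b))$. The standard Hessian comparison (Nesterov, 2004, Section 4.1) gives $\phi''(u)\ge t^2/(1+ut)^2$, and $\phi''(u)\le t^2/(1-ut)^2$ when $ut<1$.

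By the first inequality, $\phi(u)+\ln(1+ut)$ is convex. Hence $D\ge\omega(t)$ and
$$J\ge\tfrac12\ln\Big(1+\frac{t^2}{4(1+t)}\Big)\ge\tfrac1{16}\ln\big(1+\min\{t,t^2\}\big)\ge\tfrac1{32}\ln(1+t^2).$$
By the second, $D(b+u(a-b),b)\le(ut)^2$ when $ut\le1/2$. If $t\le1/2$, take $u=1$. Otherwise take $u=1/(2t)$ and apply (1). ∎

**Theorem 12.** *Let $w$ be nondecreasing with $w(0)=0$. The offset $w(\|a-b\|_b)$ is attainable on all classes, for every self-concordant $\Phi$, if and only if*
$$w(t)\le K\ln(1+t^2)\quad\text{for some }K\text{ and all }t\ge0.$$
*The condition is already necessary for the loss (4).*

*Proof.* Sufficiency follows from Lemma 11 and Theorem 7(b).

For necessity, take $b=\alpha$ and $a=-\alpha$ in (4). As $\alpha$ ranges over $[0,1)$, the local distance $t$ ranges over $[0,\infty)$, and $t^2\ge\alpha^2/(1-\alpha^2)$. So $J(a,b)=-\ln(1-\alpha^2)\le\ln(1+t^2)$. Theorem 7(b) gives $w(st)\le K\ln(1+t^2)$ for all $t$, whence $w(t)\le Ks^{-2}\ln(1+t^2)$. ∎

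## 5 Applications

The gap between $D$ and $J$ also appears in minimax rates, whose statements do not involve offsets. The proofs are in Appendix C.

In this section, $\psi(\cdot,y)$ may be any self-concordant function for each $y$. We assume that it is exp-concave at the risk minimizer: almost surely,
$$|\langle\nabla\psi(f^*),v\rangle|\le\nu\|v\|_{f^*}\quad\text{for all }v.\tag{5}$$
Let $\bar m=\sup_{h\in\mathcal F'}|\Delta_h|$ be the envelope of the loss increments.

### 5.1 Bounded increments

**Theorem 13.** *Let $\nu\ge2$, $m\ge300\nu$, $M\ge2$ and $0<\rho\le1/8$. Suppose that $\delta=\ln(M/\rho)/n\le1$, and put*
$$r_n=\min\Big\{m\sqrt\delta,\ \frac{m^2\delta}{\ln(m/\nu)}\Big\}.$$
*Consider problems satisfying (5), with $|\mathcal F|\le M$ and $\bar m\le m$. There are universal constants $C,c>0$ for which the following hold.*

*(i) The pair estimator has $\mathcal E\le Cr_n$ with probability at least $1-\rho$.*

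*(ii) For the loss (4), there is a class on which every estimator has $\mathcal E\ge cr_n$ with probability greater than $\rho$, under some distribution satisfying the assumptions.*

*(iii) If $f^*$ also minimizes $R$ over the convex hull of $\mathcal F$, then ERM over $\mathcal F$ has $\mathcal E\le Cm\nu\delta$ with probability at least $1-\rho$.*

For fixed $\nu$, the dependence on the range thus changes from at most linear to nearly quadratic. The pair estimator needs no knowledge of $m$, $\nu$ or $\rho$.

### 5.2 Moment conditions

Under a moment condition, the difference moves into the exponent of $n$.

**Corollary 14.** *Fix $p>2$, $\nu\ge2$, $M\ge2$ and $0<\rho\le1/8$. Over problems satisfying (5), $|\mathcal F|\le M$ and $\mathbb E\bar m^p\le1$, the smallest excess risk that can be guaranteed with probability $1-\rho$ is of order*
$$n^{-p/(p+2)}(\ln n)^{-(p-2)/(p+2)}$$
*as $n\to\infty$. The pair estimator attains this rate. If $f^*$ is also optimal in the convex hull, ERM attains the faster rate $n^{-(p-1)/p}$.*

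Two questions remain. Our lower bounds use unrestricted responses, so they do not identify the best offsets when $Y$ is confined to a set such as $\{0,1\}$. We also do not know whether the converse in Theorem 7(c) holds for $k>1$.

# Appendix

## A Proof of Theorem 7

### A.1 Sufficiency

Let $\mathcal F$ be convex, with empirical minimizer $\hat f$. First-order optimality of $f^*$ gives $\mathcal E(\hat f)\ge\mathbb ED(\hat f,f^*)$. Since $\mathbb E_n\Delta_{\hat f}\le0$,
$$\mathcal E(\hat f)\le\sup_{h\in\mathcal F}\{2(\mathbb E-\mathbb E_n)\Delta_h-\mathbb ED(h,f^*)\}.$$
Apply Lemma 15 with $A_h=-2\Delta_h$ and the constants $V_h=\frac12\mathbb ED(h,f^*)$. If $\Lambda_s\le KD$, we obtain (3) with $C=4$, $c=1/K$ and the population penalty.

Next suppose $\Lambda_s\le KJ$, and let $\tilde f=(\hat f+\hat g)/2$ be the pair estimator. Convexity of sublevel sets gives
$$\Lambda_s(\tilde f,f^*)\le\max\{\Lambda_s(\hat f,f^*),\Lambda_s(\hat g,f^*)\}.$$
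Lemma 3 then yields
$$R_n(f^*)-R_n(\tilde f)\ge c\,\mathbb E_n\Lambda_s(\tilde f,f^*)\tag{6}$$
with $c=1/(3K)$. If instead $\Lambda_s\le KJ_2$, Lemma 2 gives (6) for the star estimator.

Write $G_h=c\Lambda_s(h,f^*)$. In both cases, (6) implies
$$\mathcal E(\tilde f)\le\sup_{h\in\mathcal F'}\{(\mathbb E-\mathbb E_n)\Delta_h-\mathbb E_nG_h\}.$$
Lemma 15, with $A_h=-\Delta_h-G_h/2$ and $V_h=G_h/2$, gives (3) with $C=2$ and the multiplier penalty.

### A.2 Necessity in (a) and (b)

Suppose (3) holds with constants $C,c,s$. We use only $\Psi(x)=x_+$. Taking $h=f^*$ shows that $\mathfrak R\ge0$, so
$$\mathbb E(\mathcal E(\tilde f))_+\le\mathbb E\mathfrak R.\tag{7}$$

Fix $a\ne b$ and $\tau>4J(a,b)$. Put $z=(a+b)/2$, and choose $u$ with $\langle a-b,u\rangle=1$. On $(X,\xi)\in\{-1,1\}^2$, define
$$P_\pm(x,\xi)=\frac14\Big(1\pm\frac{x\xi}{2\sqrt n}\Big),\qquad Y=\nabla\Phi(z)+2\tau\sqrt n\,\xi u.$$
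For (b), take $\mathcal F=\{f_+,f_-\}$, where $f_\pm(x)=z\pm x(a-b)/2$. The risks are
$$R_\pm(h)=R_0(h)\mp\tau\,\mathbb E[X\langle h(X),u\rangle],\qquad R_0(h)=\mathbb E[\Phi(h)-\langle h,\nabla\Phi(z)\rangle].$$

The constant $z$ minimizes $R_0$ over all predictors. Under $P_\pm$ the class minimizer is $f_\pm$, with risk $R_0(z)+J(a,b)-\tau/2$. The two excess risks of any predictor therefore sum to at least $\tau-2J(a,b)\ge\tau/2$.

By Lemma 17, the sample laws are within $1/2$ in total variation. Integrating against their minimum shows that, under one of them,
$$\mathbb E(\mathcal E(\tilde f))_+\ge\tau/8.$$

We bound $\mathfrak R$ under that law. Let $g$ be the member of $\mathcal F$ other than $f^*$, and write $h_t=f^*+t(g-f^*)$. Then
$$-\Delta_{h_t}=B_t(X)\mp2t\tau\sqrt n\,X\xi,$$
where $B_t$ is bounded independently of $t$ and $n$. At one covariate value, $f^*=b$ and $h_t=b+t(a-b)$.

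Set $r=\min\{1,1/(32C)\}$ and $L=\Lambda_{sr}(a,b)$. We may assume $L>0$. Apply Lemma 16 with $v=2\tau$, use (7), and let $n\to\infty$:
$$\frac\tau8\le\frac\tau{16}+\frac{4C^2\tau^2}{cL}.$$
Hence
$$\Lambda_{sr}(a,b)\le64C^2\tau/c.\tag{8}$$
Letting $\tau\downarrow4J(a,b)$ proves (b).

For (a), let $\mathcal F$ be the whole segment between $f_+$ and $f_-$. Take $\tau>S(a,b)$, where $S(a,b)=D(a,b)+D(b,a)\ge4J(a,b)$. The derivative of $t\mapsto R_\pm(h_t)$ at zero is $\tau-S(a,b)/2>0$. Thus $f_\pm$ is still the unique minimizer, and (8) holds as before. This gives $\Lambda_{sr}\le64C^2S/c$.

Finally, with $\phi(t)=D(b+t(a-b),b)$, convexity gives
$$S(z,b)=\tfrac12\phi'(\tfrac12)\le\phi(1)=D(a,b).$$
Therefore $\Lambda_{sr/2}\le64C^2D/c$.

### A.3 Necessity in (c)

Let $k=1$, and suppose the star estimator attains $\Lambda$. Fix $a\ne b$ and $\tau>J_2(a,b)$. Choose $e$ between them with $J(a,e)+J(e,b)<\tau$.

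It suffices to prove $\Lambda_{s'}(a,b)\le K\tau$, with $s'$ and $K$ independent of $a,b,\tau$. If $J(a,b)<128\tau$, this follows from (b). Assume otherwise. Then $e\ne b$, and $w=64\tau/J(a,b)\le1/2$.

**Step 1: a segment whose curvature favors a long step.** Put $z=(a+b)/2$. We claim that one of the four pairs $(u_0,u_1)\in\{(a,b),(b,a),(z,a),(z,b)\}$ satisfies
$$\gamma_{u_0,u_1}(\tfrac12)-\gamma_{u_0,u_1}(\tfrac14)\ge J(a,b)/8.\tag{9}$$
To see this, let
$$\chi(\lambda)=\tfrac12\Phi(z+\lambda(a-z))+\tfrac12\Phi(z+\lambda(b-z))-\Phi(z)\ge0.$$
The left side of (9) averages to $\chi(\frac12)$ over the first two pairs. It averages to $J(a,b)/4-\chi(\frac12)+\chi(\frac14)$ over the last two. These averages sum to at least $J(a,b)/4$, proving the claim. By monotonicity, also $J(u_0,u_1)\le J(a,b)$.

**Step 2: the instance.** Let $\mathbb P(X=-1)=w$ and $\mathbb P(X=1)=1-w$. Let $\xi$ be an independent random sign, and put $v=600\tau$. Define three predictors and the response as follows.

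| | $f^*$ | $f_1$ | $f_2$ | $Y$ |
|---|---|---|---|---|
| $X=1$ | $b$ | $e$ | $a$ | $\dfrac{\Phi(b)-\Phi(e)+\xi+1/n}{b-e}$ |
| $X=-1$ | $u_0$ | $u_0$ | $u_1$ | $y_0+\dfrac{v\sqrt{n/w}\,\xi}{u_1-u_0}$ |

Choose $y_0$ so that $R(f_2)-R(f_1)=v$. It stays bounded as $n\to\infty$. Since $\Delta_{f_1}=(\xi+1/n)\mathbf 1\{X=1\}$, the unique risk minimizer is $f^*$.

Along $h_\lambda=f_1+\lambda(f_2-f_1)$,
$$R(h_\lambda)-R(f_1)=v\lambda-\Gamma(\lambda),\qquad\Gamma=(1-w)\gamma_{e,a}+w\gamma_{u_0,u_1}.$$
By (1) and (9), $0\le\Gamma\le130\tau$ and $\Gamma(\frac12)-\Gamma(\frac14)\ge6\tau$.

The empirical version is $\hat v\lambda-\hat\Gamma(\lambda)$. Here $\hat v=R_n(f_2)-R_n(f_1)$, and $\hat\Gamma$ uses the observed frequency in place of $w$.

**Step 3: the output of the star algorithm.** Consider the event
$$R_n(f_1)<R_n(f^*),\qquad0<\hat v<4\tau,\qquad\|\hat\Gamma-\Gamma\|_\infty\le\tau.$$
By the central limit theorem, $\sqrt n\,\mathbb E_n\Delta_{f_1}$ and $\hat v/v$ converge jointly to independent $N(0,1-w)$ and $N(1,1)$ variables. The third condition has probability tending to one. Hence the probability of the event tends to a universal constant $c_0>0$.

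On this event, the first step selects $f_1$. By (1), moving toward $f^*$ lowers $R_n$ by at most $2\tau$. Moving halfway toward $f_2$ lowers it by more than $6\tau-\tau-2\tau=3\tau$. The output is therefore some $h_\lambda$.

Moreover,
$$R_n(h_{1/2})-R_n(h_{1/4})<\tau-6\tau+2\tau<0,$$
so convexity forces $\lambda\ge1/4$. The excess risk is at least $v/4-130\tau=20\tau$.

**Step 4: the offset complexity.** For $h\in\mathcal F'$, let $t(h)$ be its weight on $f_2$. Then
$$-\Delta_h=B_h(X,\xi)+t(h)\sqrt n\,\zeta,\qquad\zeta=v\xi\mathbf 1\{X=-1\}/\sqrt w,$$
with $B_h$ bounded independently of $h$ and $n$.

Because $e$ lies between $b$ and $a$, the value $h(1)$ lies between $b+t(h)(a-b)$ and $a$. So Lemma 16 applies with $L=\Lambda_{sr}(a,b)$, which we may assume is positive. Using (7) and letting $n\to\infty$ gives
$$20c_0\tau\le600Cr\tau+\frac{(600C\tau)^2}{c\,\Lambda_{sr}(a,b)}.$$
Taking $r=\min\{1,c_0/(60C)\}$ yields $\Lambda_{sr}(a,b)\le K\tau$. ∎

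## B Proof of Corollary 9

The divergence $D$ is an offset, and $\preceq$ is transitive. By Theorem 7, (i) is therefore equivalent to $D\preceq J$. By (1), this is equivalent to
$$D\le KJ\quad\text{for some }K\ge2.\tag{10}$$

Assume (10). Then (2) gives
$$J(a,b)\le\tfrac K2\{J(a,e)+J(e,b)\}.$$
In particular $D\preceq J_2$, so the star estimator attains $D$.

With $p=\log_2K$, the symmetric function $\varrho=J^{1/p}$ satisfies $\varrho(a,b)\le2\max\{\varrho(a,e),\varrho(e,b)\}$. Frink's (1937) lemma states that, under this inequality, $\varrho(a,b)$ is at most four times the $\varrho$-length of any finite chain from $a$ to $b$. If $\varrho$ has off-diagonal zeros, apply the lemma to $\max\{\varrho,\eta\}$ off the diagonal and let $\eta\downarrow0$.

The infimum of chain lengths is thus a pseudo-metric $d$ with $d\le\varrho\le4d$. Hence $d^p\le D\le K4^pd^p$, which is (iii). Clearly (iii) implies (ii).

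Finally, assume (ii) and put $\phi(t)=D(b+t(a-b),b)$. The reversed divergence is $t\phi'(t)-\phi(t)$, so $t\phi'\ge(1+1/K)\phi$. Thus $\phi(t)/t^{1+1/K}$ is nondecreasing, and
$$J(a,b)=\tfrac12\phi(1)-\phi(\tfrac12)\ge\tfrac12(1-2^{-1/K})D(a,b).$$
This gives (10). ∎

## C Proofs of Section 5 Results

Here $D$, $J$ and the local norm are those of $\psi(\cdot,Y)$. Write $J_{fg}=J(f(X),g(X))$ and $\ell=\ln(m/\nu)$. The constant $C$ may change between occurrences.

### C.1 Upper bounds in Theorem 13

We first prove that, wherever $|\Delta_f|\le m$,
$$\Delta_f^2\le\frac{72m^2}{\ell}J_{ff^*},\qquad\Delta_f^2\le5m\nu D(f,f^*).\tag{11}$$
Let $t=\|f-f^*\|_{f^*}$. By (5), $|\Delta_f|\le\nu t+D$.

Lemma 11 gives $|\Delta_f|\le(\nu+\frac12+4J)t$ and $t^2\le e^{32J}-1\le32Je^{32J}$. Consequently,
$$\Delta_f^2\le72\nu^2Je^{38J}.$$
If $38J\le\ell$, this is at most $72\nu mJ\le72m^2J/\ell$. Otherwise $\Delta_f^2\le m^2\le38m^2J/\ell$. This proves the first inequality.

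Next, $D\ge\omega(t)\ge t^2/(2+2t)$ implies $|\Delta_f|\le5\nu\max\{\sqrt D,D\}$. If $D\le1$, then $\Delta_f^2\le25\nu^2D$. If $D>1$, then $\Delta_f^2\le5m\nu D$. This proves the second inequality.

Since $0\le J_{fg}\le2m$, Bernstein's inequality and a union bound show that, with probability at least $1-\rho$, all $f,g\in\mathcal F$ satisfy
$$
\begin{aligned}
(\mathbb E-\mathbb E_n)\Delta_f&\le C\sqrt{\delta\,\mathbb E\Delta_f^2}+Cm\delta,\\
|(\mathbb E-\mathbb E_n)J_{fg}|&\le\tfrac12\mathbb EJ_{fg}+Cm\delta.
\end{aligned}\tag{12}
$$

For the selected pair $(\hat f,\hat g)$, Lemma 3 reads
$$\tfrac12\mathbb E_n(\Delta_{\hat f}+\Delta_{\hat g})\le\tfrac23\mathbb E_nJ_{\hat f\hat g}-\tfrac13\mathbb E_n(J_{\hat ff^*}+J_{\hat gf^*}).$$
The excess risk equals $\frac12\mathbb E(\Delta_{\hat f}+\Delta_{\hat g})-\mathbb EJ_{\hat f\hat g}$. On applying (12), the terms in $J_{\hat f\hat g}$ cancel, leaving
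$$\mathcal E(\tilde f)\le\max_{f\in\mathcal F}\Big\{C\sqrt{\delta\,\mathbb E\Delta_f^2}-\tfrac13\mathbb EJ_{ff^*}\Big\}+Cm\delta.$$
This is at most $Cm\sqrt\delta$. By (11) and $\ell\le m$, it is also at most $Cm^2\delta/\ell$. Part (i) follows.

In (iii), first-order optimality gives $\mathbb ED(f,f^*)\le\mathbb E\Delta_f$. By (11) and (12), ERM satisfies $\mathcal E\le C\sqrt{m\nu\delta\,\mathcal E}+Cm\delta$, which proves the claim.

### C.2 Lower bound in Theorem 13

Use the loss (4), and choose $\alpha>0$ with $1-\alpha^2=\nu/m$, so that $\Phi(\alpha)=\ell$. Put
$$\beta=\max\{96\ell/m,\sqrt{\delta/32}\},\qquad\kappa=\frac{\delta}{32\beta^2}.$$
The assumptions imply $\beta,\kappa\le1$. Let $N=\lfloor\log_2M\rfloor$ if $M\ge1/\rho$, and let $N=1$ otherwise.

For $\sigma\in\{-1,1\}^N$, define $f_\sigma(0)=0$ and $f_\sigma(j)=\alpha\sigma_j$ for $1\le j\le N$. These functions form $\mathcal F$. Under $P_\sigma$:

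- $(X,Y)=(0,0)$ with probability $1-\kappa$;
- $X=j$ with probability $\kappa/N$, and then $Y\in\{-m/3,m/3\}$ has mean $\sigma_j\beta m/3$.

The risk minimizer is $f_\sigma$, and $\bar m\le2m/3+\ell\le m$. Condition (5) is trivial at $X=0$. Elsewhere,
$$\frac{|\Phi'(\pm\alpha)-Y|}{\sqrt{\Phi''(\alpha)}}\le1+\frac{m(1-\alpha^2)}{3\sqrt2}\le\nu.$$

Let $\operatorname{err}(h)$ be the fraction of indices $j$ with $\sigma_jh(j)\le0$. Since $\Phi\ge0$ and $|h|<1$,
$$\mathcal E(h)\ge\kappa\Big\{\frac{\beta m}3\big(\operatorname{err}(h)-(1-\alpha)\big)-\ell\Big\}.$$
We have $1-\alpha\le1/16$ and $\ell\le\beta m/96$. Thus $\operatorname{err}(h)\ge1/8$ implies
$$\mathcal E(h)\ge\frac{\kappa\beta m}{96}=\frac{m\delta}{3072\beta}\ge cr_n.$$

It remains to bound the probability of this event. If $\sigma$ and $\sigma'$ differ in one coordinate, the Hellinger affinity of $P_\sigma$ and $P_{\sigma'}$ is at least $1-\kappa\beta^2/N=1-\delta/(32N)$.

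If $M\ge1/\rho$, then $n\delta\le4N$, so Lemma 17 bounds the total variation between the sample laws by $1/2$. For uniform $\sigma$, it follows that $\mathbb E\operatorname{err}\ge1/4$. Hence $\mathbb P(\operatorname{err}\ge1/8)\ge1/7>\rho$ for some $\sigma$.

If $M<1/\rho$, then $N=1$ and $n\delta\le2\ln(1/\rho)$. By Lemma 17, one of the two error probabilities is at least
$$\tfrac14(1-\delta/32)^{2n}\ge\tfrac14e^{-n\delta/8}\ge\tfrac14\rho^{1/4}>\rho.\qquad∎$$

### C.3 Proof of Corollary 14

Constants may now depend on $p,\nu,M,\rho$. For any $m\ge300\nu$, we have $\mathbb E[\bar m^2\mathbf 1\{\bar m>m\}]\le m^{2-p}$. So both inequalities in (11) hold in expectation with an additional term $m^{2-p}$. Similarly,
$$\mathbb EJ_{fg}^2\le2m\mathbb EJ_{fg}+4m^{2-p}.$$

Chebyshev's inequality and a union bound give (12) with $\delta$ replaced by $1/n$ and an additional term $C\sqrt{m^{2-p}/n}$. The argument of Section C.1 then bounds the excess risks of the pair estimator, and of ERM under the convex-hull assumption, by
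$$C\Big(\frac{m^2}{n\ell}+\sqrt{\frac{m^{2-p}}n}\Big)\qquad\text{and}\qquad C\Big(\frac mn+\sqrt{\frac{m^{2-p}}n}\Big),$$
respectively. Take $m=(n\ln^2n)^{1/(p+2)}$ in the first bound and $m=n^{1/p}$ in the second.

For the lower bound, the construction of Section C.2 has
$$\mathbb E\bar m^p\le\kappa m^p\le Cm^{p+2}/(n\ell^2).$$
This is at most one for $m=c(n\ln^2n)^{1/(p+2)}$, with $c$ small and $n$ large. For this $m$, the quantity $r_n$ has the stated order. ∎

## D Technical Lemmas

**Lemma 15 (Offset symmetrization; Liang et al., 2015; Vijaykumar, 2021).** *For functions $A_h,V_h$ of one observation and nondecreasing convex $\Psi$,*
$$\mathbb E\Psi\Big(\sup_h\{(\mathbb E_n-\mathbb E)A_h-(\mathbb E_n+\mathbb E)V_h\}\Big)\le\mathbb E\Psi\Big(2\sup_h\mathbb E_n[\varepsilon A_h-V_h]\Big).$$

*Proof.* By Jensen's inequality, we may replace population means by means over an independent sample. Exchanging the two $i$th observations changes the sign of the $A$-difference and preserves the $V$-sum, so we may insert random signs. Split the supremum into two identically distributed terms and use convexity of $\Psi$. ∎

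**Lemma 16 (Large offsets localize).** *Suppose an observation is a function of $(X,\xi)\in\{-1,1\}^2$, and $\mathbb P(X=x_0)\ge1/2$. Suppose that every $h\in\mathcal F'$ satisfies*
$$-\Delta_h=B_h+t(h)\sqrt n\,\zeta,$$
*where $t(h)\in[0,1]$ and $B_h,\zeta$ are functions of $(X,\xi)$ with $|B_h|\le B$ and $\mathbb E\zeta^2=v^2$. If $\Lambda_s(h(x_0),f^*(x_0))\ge L>0$ whenever $t(h)\ge r$, then for each form of the penalty,*
$$\mathbb E\mathfrak R\le Cvr+\frac{C^2v^2}{cL}+\frac{C(2B+6v)}{\sqrt n}.$$

*Proof.* Summing over the four values of $(X,\xi)$ gives $\mathbb E\sup_h|\mathbb E_n\varepsilon B_h|\le2B/\sqrt n$. Put $Z=\sqrt n\,\mathbb E_n\varepsilon\zeta$, so that $\mathbb EZ^2=v^2$.

Let $W\ge0$ be the weight that the penalty assigns to $x_0$. In all three forms, $W$ has mean at least $1/2$ and variance at most $2/n$. Thus $\mathbb P(W<1/4)\le32/n$.

Separating the cases $t(h)<r$ and $t(h)\ge r$ gives
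$$\sup_h\{Ct(h)Z-c\Pi(h)\}\le Cr|Z|+(C|Z|-cL/4)_++C|Z|\mathbf 1\{W<1/4\}.$$
Take expectations, using $(x-y)_+\le x^2/(4y)$ for the middle term and Cauchy–Schwarz for the other two. ∎

**Lemma 17 (Le Cam; see Tsybakov, 2009, Section 2.4).** *If $P$ and $Q$ have Hellinger affinity $A=\int\sqrt{dP\,dQ}$, then*
$$\mathrm{TV}(P^{\otimes n},Q^{\otimes n})\le\sqrt{1-A^{2n}}\le1-\tfrac12A^{2n}.$$
*In particular, for signs with means $\pm1/(2\sqrt n)$, we have $A^2=1-1/(4n)$, and the total variation is at most $1/2$.*
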